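\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,braket}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dLP}{d_{\mathrm{LP}}}
\newcommand{\FV}{F_{\mathrm{VQE}}}
\newcommand{\FW}{F_{\mathrm{WHRF}}}
\newcommand{\pV}{p_{\mathrm{VQE},\theta}}
\newcommand{\pW}{p_{\mathrm{WHRF},\theta}}

\title{Two Moments Suffice: Locally Scrambled Variational Losses Converge to Wishart Random Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The view that shallow variational quantum algorithms are hard to train rests in part on a theorem of Anschuetz and Kiani. It states that, for a locally scrambling ansatz, the joint law of the loss, its gradient norm and its Hessian determinant is close to that of a Wishart hypertoroidal random field. The known proof uses characteristic functions, free probability and two random matrix approximation theorems. Here, we prove the theorem with two variance calculations and Markov's inequality, by showing that both laws concentrate at the same point. The error bound is explicit, only the $2$-design property is used, and the light cones need not be independent. We also make the design hypothesis precise. The original rate holds under the moment condition used in the original proof, and for the random circuits to which the theorem was applied. For an arbitrary design in the monomial measure, the design error must be multiplied by the local dimension, as we show by example.
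\end{abstract}

\section{Introduction}

A variational quantum algorithm (VQA) is useful only if its loss can be optimized. For deep random circuits, vanishing gradients stand in the way~\cite{mcclean}. Shallow circuits can avoid this obstacle, and their landscapes have been studied by comparison with \emph{Wishart hypertoroidal random fields} (WHRFs), whose critical points can be counted. Anschuetz introduced the comparison for nonlocal models~\cite{a22}. The main theorem of Anschuetz and Kiani~\cite{ak} extends it to circuits that scramble only within the reverse light cone of each measured observable.

Their proof turns one random field into the other in four steps. Designs are replaced by Haar unitaries through a smoothing inequality for characteristic functions. Asymptotic freeness then puts the circuit in a canonical form. Haar matrix entries are replaced by Gaussians, and finally a weighted sum of Wishart fields is replaced by a single one.

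Here, we show that all four steps can be omitted. At each point, both fields are close to $1$ in mean square. Both obey the parameter shift rule, so their derivatives are close to $0$ in mean square. The two laws in the theorem are therefore close to the same point mass. The complete argument is in Section~\ref{sec:proof} of the Supplemental Information. We also show there that nothing is lost by arguing this way: magnified to the scale of their fluctuations, the two laws no longer agree.

\section{Results}

\subsection{Preliminaries}\label{sec:model}

We use the model of~\cite{ak}. Let $H=\sum_{i=1}^A\alpha_iP_i\neq0$ be a Hamiltonian on $n$ qubits, where the $P_i$ are nonidentity Pauli strings. The reverse light cone of each $P_i$ has $l$ qubits and depends on parameters $\theta\in\mathbb{R}^q$. Put
\begin{equation}\label{eq:m}
D=2^l,\qquad a_i=\frac{\alpha_i}{\|\alpha\|_1},\qquad m=\frac{\|\alpha\|_1^2}{\|\alpha\|_2^2}\,2^{l-1}\geq\frac D2.
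\end{equation}
The shifted and rescaled loss is
\begin{equation}\label{eq:loss}
\FV(\theta)=1+\sum_{i=1}^Aa_i\,\xi_i(\theta),\qquad
\xi_i(\theta)=\bra0U_i^\dagger W_i(\theta)^\dagger P_iW_i(\theta)U_i\ket0 .
\end{equation}
The random $l$-qubit unitary $U_i$ does the scrambling. The circuit $W_i$ is independent of $U_i$. It contains one single-qubit rotation $e^{-\mathrm{i}\theta_bY}$ for each $b=1,\dots,q$, interleaved with parameter-free gates that may be fixed or random. The qubit of the light cone on which $\theta_b$ acts is the same for every $i$.

Table~\ref{tab} lists earlier derivations of Wishart limits. The later theory of~\cite{a25} covers algebraically structured networks and makes finer claims, which we do not address. The recent study~\cite{mfv} takes the Wishart approximation from~\cite{a22}.

\begin{table}[ht]
\centering\small
\begin{tabular}{c|l|p{8.2cm}}
Result & Ansatz & Main tools\\\hline
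\cite{a22} & nonlocal & path expansion, Gaussian approximation, merging of Wishart sums\\\hline
\cite{ak} & locally scrambling & characteristic functions, asymptotic freeness, Gaussian approximation, merging of Wishart sums\\\hline
\cite{a25} & algebraically structured & Jordan algebras, characteristic functions, Gaussian approximation, merging of Wishart sums\\\hline\hline
This work & locally scrambling & second moments, parameter shift rule
\end{tabular}
\caption{Proofs of Wishart approximations for variational losses.}\label{tab}
\end{table}

Our tools come from the study of barren plateaus, where the Haar variance calculation is standard~\cite{mcclean}. The parameter shift rule~\cite{schuld} was used to transfer concentration to gradients by Arrasmith et al.~\cite{arrasmith}, and to Hessian entries by Cerezo and Coles~\cite{cc}. Closest to our Lemma~\ref{lem:shift} are Lemmas~3.4 and~3.8 of Huang and Wang~\cite{hw}, who bound the Frobenius norm of the Hessian in this way. That Pauli invariance removes correlations between distinct Pauli strings is familiar from classical simulation~\cite{angrisani}. Our contribution is the observation that the WHRF obeys the same bounds, and that this already proves the theorem of~\cite{ak}.

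\subsection{Loss Functions of Locally Scrambling Circuits}

\begin{theorem}[Locally scrambled losses converge to WHRFs, informal]
Suppose each $U_i$ is an $\epsilon$-approximate $t$-design with $t\geq2$. At every $\theta$, the joint law of $\FV$, its normalized gradient norm and its normalized Hessian determinant is within $O\big((2^{-l}+\epsilon)^{1/3}\big)$ of the same law for a WHRF with $m$ degrees of freedom.
\end{theorem}

The formal version is Theorem~\ref{thm:main}. It implies the error $\tilde O(\operatorname{poly}(1/t+\epsilon+e^{-l}))$ stated in~\cite{ak}.

The meaning of ``$\epsilon$-approximate'' needs care. Anschuetz and Kiani name the monomial measure. They use it only through the assertion that moments of the loss and its derivatives, up to degree $t$, are within $O(\epsilon)$ of their Haar values. We prove the theorem from that moment condition, of which we need just the first two moments of the loss. We also prove it for Pauli invariant monomial designs and for diamond norm designs. For an \emph{arbitrary} monomial design, however, the moment condition can fail, and the theorem is false with constants independent of $l$. In that case we prove it with $2^l\epsilon$ in place of $\epsilon$, and Proposition~\ref{prop:example} shows that this factor has the optimal order.

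\paragraph{Checkerboard ansatzes} In the application in~\cite{ak}, $U_i$ is a circuit of independent Haar random two-qubit gates that touch every qubit. Harrow and Mehraban~\cite{hm} showed that lattice circuits of this kind are monomial designs at sufficient depth. They are also Pauli invariant, because a Pauli operator on an output qubit can be absorbed into the last gate on that qubit. The bound therefore applies to them with no dimension factor.

\section{Discussion}

The Wishart approximation of~\cite{ak} follows from concentration alone. Seen this way, it needs neither high moments nor independent light cones. The latter was a main assumption of the original proof, which its authors expected to be removable.

The proof also shows the limits of the statement. The hypotheses allow losses that are constant in $\theta$ (Section~\ref{sec:example}), so closeness in L\'evy--Prokhorov distance does not by itself transfer a count of critical points from one field to the other. Low-energy minima can instead be excluded directly, as we do in Section~\ref{sec:minima} for independent, Pauli invariant light cones. We have not considered the statistical query bounds of~\cite{ak}, which are separate results.

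\section{Methods}

\subsection{Approximate Designs}

A random $U\in\mathrm U(D)$ is an $\epsilon$-approximate $t$-design in the \emph{monomial measure} if each monomial of degree $t$ in the entries of $U$ and degree $t$ in their conjugates has mean within $\epsilon D^{-t}$ of its Haar mean~\cite[Definition~1]{hm}. It is one in \emph{diamond norm} if the channel $\rho\mapsto\E\,U^{\otimes t}\rho\,U^{\dagger\otimes t}$ is within $\epsilon$ of the Haar channel in that norm. General conversions between such definitions lose powers of $D$~\cite{hm,low}. We call $U$ \emph{Pauli invariant} if $RU$ has the same law as $U$ for every Pauli string $R$.

\subsection{Wishart Hypertoroidal Random Fields}

Let $\tilde\theta_j$ be the sum of the parameters acting on qubit $j$. The WHRF is
\begin{equation}
\FW(\theta)=\frac1m\,w^{\mathsf T}Jw,\qquad w=\bigotimes_{j=1}^l\begin{pmatrix}\cos\tilde\theta_j\\ \sin\tilde\theta_j\end{pmatrix},
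\end{equation}
where $J$ is a $D\times D$ complex Wishart matrix with $m$ degrees of freedom and $\E J=mI$. For integer $m$, this means that $J=\sum_{k=1}^mg_kg_k^\dagger$ with independent standard complex Gaussian vectors $g_k$. Since $w$ is real, the field depends only on $2\operatorname{Re}J$, a standard real Wishart matrix with $2m$ degrees of freedom. That law exists for all real $2m>D-1$, so it defines the field for every $m$ in~\eqref{eq:m}. As $w$ is a unit vector, $2m\FW(\theta)$ has the $\chi^2$ law with $2m$ degrees of freedom. Hence
\begin{equation}\label{eq:wvar}
\E\big(\FW(\theta)-1\big)^2=\frac1m\leq\frac2D .
\end{equation}

\subsection{The L\'evy--Prokhorov Distance}

The distance $\dLP(\mu,\nu)$ is the infimum of those $r>0$ for which $\mu(B)\leq\nu(B^r)+r$ for all Borel sets $B$, where $B^r$ is the closed Euclidean $r$-neighborhood of $B$. It is a metric on probability measures, bounded by $1$. Directly from the definition, a random vector $\zeta$ with $\Pr(\|\zeta-z\|>r)\leq r$ has law within $r$ of the point mass $\delta_z$.

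\appendix
\section*{Supplemental Information}

\section{Shallow VQAs and WHRFs Concentrate at the Same Point}\label{sec:proof}

For a random smooth function $F$ on $\mathbb{R}^q$, let $p_{F,\theta}$ be the law of
\begin{equation}
\zeta_F=\Big(F(\theta),\ \big\|q^{-1}\nabla F(\theta)\big\|,\ \det\big(q^{-1}\nabla^2F(\theta)\big)\Big).
\end{equation}
The normalization by $q$ is that of~\cite{ak}. We write $\pV$ and $\pW$ for the two laws of interest, and set $z=(1,0,0)$.

\begin{theorem}[Locally scrambled losses converge to WHRFs]\label{thm:main}
In the model of Section~\ref{sec:model}, let $t\geq2$ and assume one of the following.
\begin{enumerate}
\item[(a)] At every $\theta$, the first two moments of $\FV(\theta)$ are within $\epsilon$ of their values for Haar random $U_i$. Set $\kappa=3$.
\item[(b)] Each $U_i$ is a Pauli invariant $\epsilon$-approximate $t$-design in the monomial measure. Set $\kappa=1$.
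\item[(c)] Each $U_i$ is an $\epsilon$-approximate $t$-design in diamond norm. Set $\kappa=1$.
\item[(d)] Each $U_i$ is an $\epsilon$-approximate $t$-design in the monomial measure. Set $\kappa=2^l$.
\end{enumerate}
Then, for every $\theta$,
\begin{equation}\label{eq:main}
\dLP(\pV,\pW)\leq7\,\big(2^{-l}+\kappa\epsilon\big)^{1/3}.
\end{equation}
In cases (a)--(c), the distance is in particular at most $12\,(1/t+\epsilon+e^{-l})^{1/5}$.
\end{theorem}

The last bound holds trivially for $t=1$ as well. We start with the value of the loss at a single point.

\begin{lemma}[Concentration of the loss]\label{lem:var}
Under the hypotheses of Theorem~\ref{thm:main}, $\E(\FV(\theta)-1)^2\leq\frac1{D+1}+\kappa\epsilon$ for every $\theta$.
\end{lemma}

\begin{proof}
Let $\rho=U_i\ket0\!\bra0U_i^\dagger$ and write $\langle O\rangle=\Tr(O\rho)$. For Haar random $U_i$, the matrix $\E\rho^{\otimes2}$ is the normalized symmetric projector $(I+\mathrm{SWAP})/(D(D+1))$. In general, let $\Delta$ be the deviation of $\E\rho^{\otimes2}$ from this value. For any Hermitian $O$ with $\Tr O=0$ and $O^2=I$,
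\begin{equation}\label{eq:second}
\E\langle O\rangle^2=\frac1{D+1}+\Tr\big[(O\otimes O)\Delta\big].
\end{equation}
We claim that this is at most $\frac1{D+1}+\kappa\epsilon$ in cases (b)--(d). Note that $\Delta$ is the partial trace, over $t-2$ copies, of the corresponding deviation of $\E\rho^{\otimes t}$.

In case (c), $\Delta$ has trace norm at most $\epsilon$, which gives the claim.

In cases (b) and (d), each entry of $\Delta$ has modulus at most $D^{t-2}\cdot\epsilon D^{-t}$. The last term of~\eqref{eq:second} is thus at most $\epsilon D^{-2}(\sum_{x,y}|O_{xy}|)^2$. By Cauchy--Schwarz this is at most $\epsilon\Tr O^2=\epsilon D$, which settles (d). If $O$ is a Pauli string, then $\sum_{x,y}|O_{xy}|=D$ and the bound is $\epsilon$.

For (b), expand $O=\sum_Qc_QQ$ in nonidentity Pauli strings, so that $\sum_Qc_Q^2=1$. If $Q\neq Q'$, some Pauli string $R$ anticommutes with $QQ'$. Replacing $U_i$ by $RU_i$ flips the sign of $\langle Q\rangle\langle Q'\rangle$, so this product has mean zero. Hence $\E\langle O\rangle^2=\sum_Qc_Q^2\,\E\langle Q\rangle^2\leq\frac1{D+1}+\epsilon$, as claimed.

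Now condition on $W_i$ and take $O=W_i(\theta)^\dagger P_iW_i(\theta)$. Since $\sum_i|a_i|=1$, convexity gives
\[
\E(\FV(\theta)-1)^2\leq\sum_i|a_i|\,\E\,\xi_i(\theta)^2\leq\frac1{D+1}+\kappa\epsilon .
\]
For Haar random $U_i$ this holds with $\epsilon=0$. Case (a) then follows from $(F-1)^2=F^2-2F+1$.
\end{proof}

Next we pass to derivatives. Call $F$ \emph{sinusoidal} if, in each coordinate $\theta_b$ with the others fixed, it is a linear combination of $1$, $\cos2\theta_b$ and $\sin2\theta_b$.

\begin{lemma}[Concentration of the derivatives]\label{lem:shift}
Let $F$ be a random sinusoidal function on $\mathbb{R}^q$, and let $\sigma>0$. If $\E(F(\theta)-1)^2\leq\sigma^2$ for every $\theta$, then $\dLP(p_{F,\theta},\delta_z)\leq(21\sigma^2)^{1/3}$ for every $\theta$.
\end{lemma}

\begin{proof}
The function $f=F-1$ satisfies the parameter shift rule
\begin{equation}\label{eq:shift}
\partial_bf(\theta)=f\big(\theta+\tfrac\pi4e_b\big)-f\big(\theta-\tfrac\pi4e_b\big),
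\end{equation}
as one checks on $1$, $\cos2\theta_b$ and $\sin2\theta_b$. Each first derivative is thus a signed sum of two values of $f$, and each second derivative is a signed sum of four. Their mean squares are at most $4\sigma^2$ and $16\sigma^2$, respectively. With $M=q^{-1}\nabla^2f(\theta)$ and $\|\cdot\|_{\mathrm F}$ the Frobenius norm, it follows that
\[
T=f(\theta)^2+\|q^{-1}\nabla f(\theta)\|^2+\|M\|_{\mathrm F}^2
\qquad\text{satisfies}\qquad \E T\leq21\sigma^2 .
\]
Let $r=(21\sigma^2)^{1/3}$; we may assume $r<1$. By Markov's inequality, $T\leq r^2$ except with probability at most $r$. On that event $\|M\|_{\mathrm F}<1$. Every eigenvalue of $M$ has modulus at most $\|M\|_{\mathrm F}$, so $|\det M|\leq\|M\|_{\mathrm F}^q\leq\|M\|_{\mathrm F}$. Therefore $\|\zeta_F-z\|^2\leq T\leq r^2$ on that event.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Both $W_i(\theta)$ and $w$ are linear in $(\cos\theta_b,\sin\theta_b)$ for each $b$, so both fields are sinusoidal. Apply Lemma~\ref{lem:shift} to $\FV$ using Lemma~\ref{lem:var}, and to $\FW$ using~\eqref{eq:wvar}. The triangle inequality through $\delta_z$ gives
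\[
\dLP(\pV,\pW)\leq\big(21(2^{-l}+\kappa\epsilon)\big)^{1/3}+\big(42\cdot2^{-l}\big)^{1/3}.
\]
This proves~\eqref{eq:main}, because $21^{1/3}+42^{1/3}<7$. For the last assertion, we may assume that $\eta=1/t+\epsilon+e^{-l}\leq1$. Then $2^{-l}+3\epsilon\leq4\eta^{\ln2}\leq4\eta^{3/5}$, and $7\cdot4^{1/3}<12$.
\end{proof}

\paragraph{Scope of results} The theorem has no counterpart at the scale of the fluctuations. Take the $U_i$ to be Haar random, independent of each other and of all the $W_i$. The $\xi_i$ are then centered and uncorrelated, so~\eqref{eq:second} gives
\[
m\,\E(\FV(\theta)-1)^2=\frac{m\sum_ia_i^2}{D+1}=\frac{D}{2(D+1)}<\frac12 .
\]
By Fatou's lemma, every weak limit of $\sqrt m\,(\FV(\theta)-1)$ has second moment at most $\frac12$. In contrast, $\sqrt m\,(\FW(\theta)-1)$ is a standardized $\chi^2$ variable and tends to a standard normal as $m\to\infty$. The rescaled laws thus stay a positive distance apart.

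Dilation by $\sqrt m$ increases $\dLP$ by a factor of at most $\sqrt m$, so here $\dLP(\pV,\pW)=\Omega(m^{-1/2})$. For $A=1$ this is $\Omega(2^{-l/2})$, which is exponentially larger than $e^{-l}$. The ``poly'' in the error term of~\cite{ak} must therefore allow a fractional power, as ours does.

\paragraph{Assumptions} Anschuetz and Kiani also assume that the light cones are independent and identically distributed, that the law of $W_i$ is invariant under shifts of $\theta$, and that every qubit carries a parameter. We used none of these, and no relation between $q$ and $m$. One may also differentiate the WHRF in its own $l$ angles $\tilde\theta_j$ and normalize by any number at least $l$. Lemma~\ref{lem:shift} applies with $l$ in place of $q$, and a larger normalization only moves $\zeta_F$ toward $z$.

\section{The Dimension Factor for General Monomial Designs}\label{sec:example}

This section and the next are not needed for Theorem~\ref{thm:main}. We first show that case (d) cannot be put on the same footing as the others.

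\begin{proposition}[A monomial design whose loss does not concentrate]\label{prop:example}
Fix $t$. For all large $l$ there is an instance with $A=1$ and $q=l$, satisfying also the additional assumptions just listed, in which $U_1$ is an $O_t(2^{-l})$-approximate $t$-design in the monomial measure and
\[
\dLP(\pV,\pW)\geq1-(42\cdot2^{-l})^{1/3}.
\]
\end{proposition}

Hence no $\kappa=o(2^l)$ works in case (d). Taking first $t$ and then $l$ large also rules out, for general monomial designs, any bound that tends to zero with $1/t+\epsilon+e^{-l}$.

\begin{proof}
Let $K=((X+Z)/\sqrt2)^{\otimes l}$. This is a traceless Hermitian involution with entries $\pm D^{-1/2}$. Choose a single-qubit gate $G$ with $G^\dagger YG=(X+Z)/\sqrt2$ and independent uniform angles $\phi_j$. Set
\[
P_1=Y^{\otimes l},\qquad \alpha_1=1,\qquad W_1(\theta)=\bigotimes_{j=1}^le^{-\mathrm i\theta_jY}e^{-\mathrm i\phi_jY}G .
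\]
The law of $W_1$ is shift invariant, and $W_1^\dagger P_1W_1=K$. The loss is thus constant in $\theta$, whatever $U_1$ is.

Let $N=D/2$, and choose $D\times N$ isometries $B_\pm$ with $B_\pm B_\pm^\dagger=(I\pm K)/2$. Take a uniform sign $s$ and Haar random $V_1,V_2\in\mathrm U(N)$, all independent. Define the unitary
\[
U_1=U=\big[\,B_sV_1\ \big|\ B_{-s}V_2\,\big].
\]
Then $KU\ket0=sU\ket0$, so $\FV=1+s$ and $\dLP(\pV,\delta_z)=1$. The lower bound follows from~\eqref{eq:wvar} and Lemma~\ref{lem:shift}.

It remains to check the design property. We use the Weingarten formula and its leading asymptotics~\cite{cs}: for Haar random $V\in\mathrm U(N)$ with $N\geq k$,
\[
N^k\,\E\prod_{j=1}^kV_{x_jb_j}\overline{V_{y_jd_j}}
=\sum_{\pi,\tau\in S_k}\big(\mathbf 1[\pi=\tau]+O_k(N^{-1})\big)\prod_{j=1}^k\delta_{x_jy_{\pi(j)}}\delta_{b_jd_{\tau(j)}},
\]
with coefficients that do not depend on the indices. By linearity, the same formula holds for $B_\pm V$ with $\delta_{xy}$ replaced by $\frac12(I\pm K)_{xy}$. Put $\chi_b=1$ for columns $b$ in the first block of $U$, and $\chi_b=-1$ otherwise. Multiplying the formulas for the two independent blocks gives
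\[
D^t\,\E\Big[\prod_{j=1}^tU_{x_jb_j}\overline{U_{y_jd_j}}\ \Big|\ s\Big]
=\sum_{\pi\in S_t}\prod_{j=1}^t\delta_{b_jd_{\pi(j)}}\,(I+s\chi_{b_j}K)_{x_jy_{\pi(j)}}+O_t(D^{-1}).
\]
(If a block supplies unequal numbers of conjugated and unconjugated factors, the expectation vanishes by phase invariance, and every term of the sum is zero.)

Expand the product in $K$. The terms without $K$ give $D^t$ times the Haar moment, up to $O_t(D^{-1})$. The terms with one factor of $K$ vanish on averaging over $s$. The remaining terms contain at least two entries of $K$ and so total $O_t(D^{-1})$. Thus $\epsilon=O_t(D^{-1})$.
\end{proof}

\section{Excluding Low-Energy Minima Directly}\label{sec:minima}

In~\cite{ak}, the ground state energy is normalized to $0$, and the Wishart approximation is used to argue that few local minima lie near it. A standard net argument gives a statement of this kind for the variational loss itself.

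\begin{proposition}[Underparameterized losses stay near their mean]
Suppose the pairs $(U_i,W_i)$ are independent and each $U_i$ is Pauli invariant. Let $\nu=m$ if all $U_i$ are Haar random, and $\nu=m/D$ otherwise. For $0<u<\frac12$,
\[
\Pr\Big(\min_\theta\FV(\theta)\leq1-2u\Big)\leq\lceil\pi q/u\rceil^q\,e^{-\nu u^2}.
\]
\end{proposition}

\begin{proof}
Fix $\theta$. The $\xi_i$ are independent, lie in $[-1,1]$, and are centered by Pauli invariance. Hoeffding's lemma~\cite{hoeffding} gives $\E e^{\lambda\xi_i}\leq e^{\lambda^2/2}$. In the Haar case, $(1+\xi_i)/2$ has the $\mathrm{Beta}(D/2,D/2)$ law. The odd moments of $\xi_i$ then vanish, and
\[
\E\,\xi_i^{2k}=\frac{(2k-1)!!}{(D+1)(D+3)\cdots(D+2k-1)}\leq\frac{(2k-1)!!}{D^k},
\]
so $\E e^{\lambda\xi_i}\leq e^{\lambda^2/(2D)}$. Since $\sum_ia_i^2=D/(2m)$, in both cases $\E e^{\lambda(\FV(\theta)-1)}\leq e^{\lambda^2/(4\nu)}$. Taking $\lambda=-2\nu u$ gives $\Pr(\FV(\theta)\leq1-u)\leq e^{-\nu u^2}$.

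The loss has period $\pi$ in each coordinate, and $|\partial_b\FV|\leq2$ by~\eqref{eq:shift}. Its minimum over a uniform grid with $\lceil\pi q/u\rceil$ points per axis is therefore within $u$ of its true minimum. A union bound over the grid completes the proof.
\end{proof}

Suppose all $\alpha_i=\Theta(1)$, so that $m=\Theta(2^lA)$, and fix $c<1$. If $\log n+q\log q=o(\nu)$, then with probability $1-n^{-\omega(1)}$ no point, and so no local minimum, has loss at most $c$. For Haar random $U_i$, this condition follows from the hypothesis $l\log n+q\log q=o(2^lA)$ of the corollary in~\cite{ak}. For general Pauli invariant $U_i$, it holds in the shallow regime $q=\operatorname{polylog}(n)$, $A=\Omega(n)$ considered there. In this model, then, the $q$ shared parameters are typically too few to reach low energy at all.

\end{document}
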